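# The Best Phase Transition of Block-Separable Convex Recovery With Redundant Gaussian Measurement Matrices

Claude

*Autonomous unpublished manuscript*

When the blocks of a measurement matrix are redundant, the usual recovery program minimizes the sum of the Euclidean norms of the block contributions. Li, Huang, Liu, Wang, and Eldar derived its phase transition curve, which depends on the blocks only through their rank. In this article, we determine how far other block-separable convex penalties can lower that curve. The setting is a real Gaussian model with fixed block rank, Bernoulli–Gaussian signals, and a number of measurements proportional to the number of blocks. We find the optimal threshold, with a lower bound that holds even if every penalty depends on the entire matrix. The known curve is optimal exactly when the fixed-size factor describing the redundancy of a block has equal singular values. Otherwise it can be lowered, but never by a factor above $1/(1-\Omega)=2.3102\ldots$, where $\Omega e^{\Omega}=1$. This constant is sharp over all ranks, sparsity levels, and singular values. When no single singular value dominates, a water-filling formula gives the threshold up to a vanishing fraction of the rank, and an explicit norm attains it to the same accuracy.

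## I. INTRODUCTION

Block sparse recovery estimates a signal with few nonzero blocks $x_i\in\mathbb R^m$ from $y=Ax=\sum_{i=0}^{d-1}A_ix_i\in\mathbb R^n$. In frequency agile radar (FAR) and in subspace models, the block $A_i$ often has rank $r<m$. Only the contributions $A_ix_i$ can then be identified, a task called blockwise recovery. The standard program for it is [2], [3]

$$P'_{\ell_{2,1}}:\quad \min_{x}\ \sum_i\|A_ix_i\|\quad\text{s.t. } y=Ax. \tag{1}$$

Li et al. [1] showed that (1) amounts to $\ell_{2,1}$ minimization after each block is orthonormalized. For independent uniformly distributed block subspaces and a fraction $\rho$ of nonzero blocks, they located its phase transition at $n/d=\varphi_r(\rho)$, where

$$\varphi_r(\rho)=\inf_{\tau\ge0}\left\{\rho(r+\tau^2)+(1-\rho)\,\mathbb E(\chi_r-\tau)_+^2\right\}. \tag{2}$$

This is also the exact threshold of $\ell_{2,1}$ minimization with nonredundant Gaussian blocks [4], [5].

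These results concern one penalty. Orthonormalization keeps the column space of a block and discards its singular values. Yet the singular values are informative, because an isotropic $x_i$ can produce an anisotropic contribution $A_ix_i$.

Several earlier works bear on the choice of penalty. Zhang and Rao [6] found experimentally that correlation within blocks helps Bayesian learning methods. Díaz et al. [7] chose weights for the $\ell_1$ norm through the expected statistical dimension. The closest lower bound is due to Celentano and Montanari [8]. It treats scalar coordinates and permutation-invariant convex penalties under a bounded-width condition. Tan et al. [9] give a counterpart for separable penalties and rotationally invariant designs. In both, the penalty is fixed independently of the matrix, a requirement that (1) itself violates. For long blocks, message passing with nonconvex shrinkage is known to outperform (2) [10].

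Our aim is to find the best curve in the class to which (1) belongs: sums of convex block penalties that may depend on the matrix. For the real Gaussian model of Section II-A, we prove the following.

1) The class has a sharp optimal threshold, given by a variational problem on one block. Below it, no choice of penalties recovers all of a bounded number of random signals, even if the penalties are chosen after seeing those signals.

2) For every $r$ and $\rho$, the supremum of this threshold over the singular values is $\varphi_r(\rho)$, attained only when they are equal. The infimum is $\varphi_1(\rho)+(r-1)\rho$.

3) The supremum of the possible improvement factor over (2) is exactly $1/(1-\Omega)=2.3102\ldots$.

4) A water-filling formula is a lower bound for every block. An explicit norm matches it asymptotically when the largest singular value carries a vanishing share of the energy.

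Section II gives the model and the results that we quote. Section III states and proves the main theorems. Section IV applies them to two families of blocks, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\Pi_C$ for the projection onto a closed convex set $C$. The variable $\chi_r$ has the chi distribution with $r$ degrees of freedom. A standard Gaussian array has i.i.d. $\mathcal N(0,1)$ entries. Logarithms are natural. "With high probability" means with probability tending to one as $d\to\infty$.

## II. PRELIMINARY KNOWLEDGE

### A. Signal Model and Block-Separable Programs

We generate redundant blocks by the factorization used in [1, Sec. V-A]. Fix $r\le m$ and $\rho\in(0,1)$, and let

$$A_i=S_iT_i,\qquad i=0,\ldots,d-1. \tag{3}$$

The matrix $S=[S_0,\ldots,S_{d-1}]\in\mathbb R^{n\times rd}$ is standard Gaussian. The $T_i$ are i.i.d. copies of a rank-$r$ matrix $T\in\mathbb R^{r\times m}$, which may be deterministic. Both factors are known to the decoder. The signal blocks $x_i$ are i.i.d., standard Gaussian with probability $\rho$ and zero otherwise. All these objects are independent, and $d\to\infty$ with $n/d\to\alpha>0$.

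The column spaces of the $A_i$ are independent and uniformly distributed. Hence the curve of [1] for this model is (2), whatever $T$ is.

Given convex functions $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$, consider

$$P_f:\quad \min_{x}\ \sum_i f_i(x_i)\quad\text{s.t. } y=Ax. \tag{4}$$

We say that $P_f$ *recovers* $x$ if its minimum is finite and attained, and every minimizer $\hat x$ satisfies $A_i\hat x_i=A_ix_i$ for all $i$. For $n\ge r$, each $S_i$ is almost surely injective. The last condition then reads $T_i\hat x_i=z_i$, where $z_i:=T_ix_i$.

The class (4) contains (1), ordinary $\ell_{2,1}$ minimization, and their $\ell_q$ variants. It also allows arbitrary weights or block preconditioners computed from the matrix.

### B. Results From Convex Geometry

**Proposition 1 ([5, Th. II]).** Let $F:\mathbb R^{rd}\to\mathbb R$ be convex, fix $z\in\mathbb R^{rd}$ and $\epsilon\in(0,1)$, and let $g$ be standard Gaussian. If

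$$n\ge \mathbb E\operatorname{dist}^2(g,\partial F(z))+\sqrt{8rd\log(4/\epsilon)},$$

then $z$ is the unique minimizer of $F$ on $z+\operatorname{null}(S)$ with probability at least $1-\epsilon$.

The statement in [5] uses the statistical dimension of the descent cone. This is the mean squared distance from $g$ to the polar cone, and that cone contains $\partial F(z)$.

A set of pairs $(z,v)\in\mathbb R^r\times\mathbb R^r$ is *cyclically monotone* if $\sum_a\langle v^a,z^{\pi(a)}-z^a\rangle\le0$ for every finite subset $\{(z^a,v^a)\}$ and every permutation $\pi$.

**Proposition 2 ([11, Th. 24.8]).** Every nonempty cyclically monotone set lies in the graph of $\partial f$ for some proper convex function $f$.

The last result combines Kashin's theorem, in its random matrix form [12], with the usual operator norm bound [13].

**Proposition 3.** If $\alpha<r$, there is $c=c(\alpha,r)\in(0,1)$ such that, with high probability,

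$$\|S^{\mathrm T}w\|_1\ge cd\|w\|\quad\text{and}\quad\|S^{\mathrm T}w\|\le3\sqrt{rd}\,\|w\|\qquad\text{for all }w\in\mathbb R^n.$$

## III. THE OPTIMAL PHASE TRANSITION CURVE

### A. Main Results

*1) The Optimal Threshold:* Let $g\in\mathbb R^r$ and $\xi\in\mathbb R^m$ be standard Gaussian, independent of everything else. For fixed $T$ and convex $f:\mathbb R^r\to\mathbb R$, define

$$\begin{aligned}J_T(f)&=\mathbb E\operatorname{dist}^2(g,\partial f(Tx_0))\\&=\rho\left(r+\mathbb E\|\nabla f(T\xi)\|^2\right)+(1-\rho)\,\mathbb E\operatorname{dist}^2(g,\partial f(0)).\end{aligned} \tag{5}$$

The second line holds because $f$ is differentiable almost everywhere. Put

$$\psi_T(\rho)=\inf_fJ_T(f),\qquad \Psi(\rho)=\mathbb E_T\,\psi_T(\rho). \tag{6}$$

We often omit the argument $\rho$. Equation (5) and the choice $f=0$ give $\rho r\le\psi_T\le r$.

**Theorem 4.** In the model of Section II-A, the following hold.

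1) If $\alpha>\Psi$, there are convex penalties $f_i$, each depending only on $T_i$, such that $P_f$ recovers $x$ with high probability.

2) If $\alpha<\Psi$, there is an integer $\ell$, independent of $d$, with the following property. Draw one matrix and $\ell$ independent signals. With high probability, no choice of convex penalties $f_0,\ldots,f_{d-1}$ recovers all $\ell$ signals.

In particular, if $\alpha<\Psi$, every measurable rule for choosing the penalties from $(S,T_0,\ldots,T_{d-1})$ has recovery probability tending to zero.

*2) The Largest Possible Improvement:* Replacing $f(z)$ by $f(tOz)/t$, with $t>0$ and $O$ orthogonal, shows that $\psi_T$ depends only on the singular values of $T$ up to scale. We normalize them so that

$$\sigma_1\ge\cdots\ge\sigma_r>0,\qquad\sum_j\sigma_j^2=1.$$

Let $\Omega=0.5671\ldots$ solve $\Omega e^\Omega=1$, and put $\gamma=1/(1-\Omega)$.

**Theorem 5.** For every $r$, every $\rho\in(0,1)$, and every $T$ of rank $r$,

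$$\frac{\varphi_r(\rho)}{\gamma}\ \le\ \varphi_1(\rho)+(r-1)\rho\ \le\ \psi_T(\rho)\ \le\ \varphi_r(\rho). \tag{7}$$

The last inequality is an equality if and only if $\sigma_1=\cdots=\sigma_r$. For fixed $r\ge2$ and $\rho$, the middle one becomes an equality in the limit $\sigma_2/\sigma_1\to0$. Moreover,

$$\sup_{r,\rho,T}\ \frac{\varphi_r(\rho)}{\psi_T(\rho)}=\gamma=2.3102\ldots. \tag{8}$$

Thus (2) is the optimal threshold for the least favorable blocks. For the most favorable blocks, in the limit, each dimension after the first costs exactly one measurement per nonzero block.

*3) An Explicit Curve and Norm:* Let $\lambda>0$ be the unique solution of

$$(1-\rho)\lambda=\rho\sum_j\sigma_j(1-\lambda\sigma_j)_+,$$

and define

$$b_j=(1-\lambda\sigma_j)_+,\qquad \Lambda_T=\rho r+(1-\rho)\sum_j\min\{1,\lambda\sigma_j\}. \tag{9}$$

Let $p=\lceil\sqrt r\rceil$. Split $\{1,\ldots,r\}$ into at most $p$ intervals $B$, each of length at most $p$. Set

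$$b_B=\min_{j\in B}b_j,\qquad\theta=\sigma_1\sqrt{2\log(2/\sigma_1)},\qquad\tau_*=\langle\sigma,b\rangle+9\theta\sqrt r.$$

In the basis of left singular vectors of $T$, define

$$f_*(z)=\max\{\tau_*\|z\|,\ \nu(z)\},\qquad \nu(z)=\sum_Bb_B\sqrt{|B|}\,\|z_B\|. \tag{10}$$

**Theorem 6.** There is an absolute constant $C_0$ such that, for every $r$, $\rho\in(0,1)$, and $T$ of rank $r$,

$$\Lambda_T\le\psi_T\le J_T(f_*)\le\Lambda_T+C_0\theta r. \tag{11}$$

In particular, $\psi_T=\Lambda_T+o(r)$ as $\sigma_1\to0$.

With the penalties $f_*(T_ix_i)$, problem (4) is a second-order cone program. By the proof of Theorem 4, it succeeds with high probability when $\alpha>\mathbb E_TJ_T(f_*)$. The two terms in (10) play different roles. The term $\nu$ makes the subdifferential at zero large. On a typical nonzero block the Euclidean term attains the maximum, so the gradient stays short.

### B. Proof of Theorem 4

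*1) Recovery Above the Threshold:* We first restrict (6) to Lipschitz functions. Given $f$, take $L\ge\max_{v\in\partial f(0)}\|v\|$ and let $f_L(z)=\inf_w\{f(w)+L\|z-w\|\}$. This function is convex and $L$-Lipschitz. Every subgradient of $f$ of norm at most $L$ is a subgradient of $f_L$ at the same point. Hence $\partial f_L(0)\supseteq\partial f(0)$ and $\|\nabla f_L\|\le\|\nabla f\|$ almost everywhere, so $J_T(f_L)\le J_T(f)$.

For Lipschitz $f$, the map $T\mapsto J_T(f)$ is continuous on rank-$r$ matrices, because the density of $T\xi$ varies continuously in $L^1$. For each rational $t$, the set $\{T:\psi_T<t\}$ is a union of open sets $\{T:J_T(f)<t\}$, and countably many of them suffice. Therefore one countable family of functions realizes the infimum (6) for all $T$. In particular, $\psi_T$ is measurable.

Let $\tilde f_i$ be the first function in this family with $J_{T_i}(\tilde f_i)\le\psi_{T_i}+(\alpha-\Psi)/2$. For $F(z)=\sum_i\tilde f_i(z_i)$,

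$$\mathbb E_g\operatorname{dist}^2(g,\partial F(z))=\sum_i\mathbb E_{g_i}\operatorname{dist}^2(g_i,\partial\tilde f_i(z_i)).$$

The summands are i.i.d. with mean less than $\alpha$. The law of large numbers and Proposition 1 prove the claim for $f_i(x_i)=\tilde f_i(T_ix_i)$.

*2) Failure Below the Threshold:* We construct an obstruction that does not refer to the penalties. Within each block, we average the $\ell$ signals with one another in a way that preserves all $\ell$ observations.

For $Z\in\mathbb R^{r\times\ell}$, define the mixing cone

$$C(Z)=\{tZ(D-I):t\ge0,\ D\text{ doubly stochastic}\}. \tag{12}$$

It lies in $\mathcal H=\{H\in\mathbb R^{r\times\ell}:H\mathbf 1=0\}$. By Birkhoff's theorem, it is the polyhedral cone generated by the matrices $Z(P-I)$, with $P$ a permutation matrix. Since $\langle Z,Z(P-I)\rangle=-\frac12\|Z(P-I)\|^2$,

$$\langle Z,H\rangle<0\quad\text{for every nonzero }H\in C(Z). \tag{13}$$

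For signals $x^1,\ldots,x^\ell$, put $Z_i=[T_ix_i^1,\ldots,T_ix_i^\ell]$. We stack blocks $H_i\in\mathcal H$ into a matrix $H$ with $rd$ rows.

**Lemma 7.** Suppose $H\ne0$, $SH=0$, and $H_i\in C(Z_i)$ for all $i$. Then no program (4) recovers all of $x^1,\ldots,x^\ell$.

*Proof.* This is the classical majorization inequality, applied block by block. After scaling $H$ down, we may write $H_i=Z_i(D_i-I)$ with $D_i$ doubly stochastic.

Suppose all signals are recovered. Choose minimizers $\hat x^a$ and put $\hat X_i=[\hat x_i^1,\ldots,\hat x_i^\ell]$, so that $T_i\hat X_i=Z_i$. Let $\tilde x_i^a$ be column $a$ of $\hat X_iD_i$. Since $SH=0$, each $\tilde x^a$ is feasible for the $a$th observation. Convexity and double stochasticity give

$$\sum_a\sum_if_i(\tilde x_i^a)\le\sum_a\sum_if_i(\hat x_i^a).$$

Hence every $\tilde x^a$ is also a minimizer. Recovery forces $Z_iD_i=Z_i$ for all $i$, contradicting $H\ne0$. ∎

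Let $Z$ have the law of $Z_0$, with $T$ its underlying factor, and let $U\in\mathbb R^{r\times\ell}$ be an independent standard Gaussian matrix. We regard both as the first $\ell$ columns of infinite sequences.

**Lemma 8.** Almost surely, $C(Z)$ has nonempty interior in $\mathcal H$ for all large $\ell$, and

$$\liminf_{\ell\to\infty}\ \ell^{-1}\|\Pi_{C(Z)}U\|^2\ge\psi_T.$$

*Proof.* See Appendix A. ∎

To leave room for a correction, define for $\mu\in(0,1)$ the closed convex cone

$$C_\mu(Z)=\{H\in\mathcal H:\ H+\Delta\in C(Z)\text{ for all }\Delta\in\mathcal H\text{ with }\|\Delta\|\le\mu\|H\|\}.$$

Write $\eta(Z,U)=\Pi_{C_\mu(Z)}U$ and $\beta=\mathbb E\|\eta(Z,U)\|^2/(\ell-1)$.

**Lemma 9.** Fix $\ell\ge2$ and $\mu$ with $\beta>\alpha$, and let $\epsilon>0$. Using auxiliary randomness, one can construct $H$ such that the pairs $(Z_i,H_i)$ are i.i.d. copies of $(Z,\eta(Z,U))$, and $\|SH\|\le\epsilon d$ with high probability.

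*Proof.* See Appendix B. ∎

We now choose the parameters. Since $\alpha<\Psi\le r$, Proposition 3 supplies a constant $c$. Put $\epsilon_0=(c/6r)^2$.

As $\mu\downarrow0$, the cones $C_\mu(Z)$ increase, and their union contains the interior of $C(Z)$. Thus $\eta(Z,U)\to\Pi_{C(Z)}U$ whenever that interior is nonempty. By Lemma 8, Fatou's lemma, and $\psi_T>0$, we can choose first $\ell$, then $\mu$, and then $h_0>0$ so that

$$\beta>\alpha,\qquad\mathbb P\{\|\eta(Z,U)\|\ge h_0\}>1-\epsilon_0.$$

Apply Lemma 9 with $\epsilon=c\mu h_0/(2\sqrt r)$. With high probability, the set $\mathcal I=\{i:\|H_i\|\ge h_0\}$ omits at most $\epsilon_0d$ blocks. Proposition 3 and the Cauchy–Schwarz inequality then give, for all $w$,

$$\|S_{\mathcal I}^{\mathrm T}w\|_1\ge(c-3r\sqrt{\epsilon_0})\,d\|w\|=\tfrac12cd\|w\|.$$

The left side is the support function of the image of the unit $\ell_\infty$ ball under $S_{\mathcal I}$. So every $v\in\mathbb R^n$ has a preimage supported on the blocks in $\mathcal I$, with entries bounded by $2\|v\|/(cd)$.

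Identify $\mathcal H$ with $\mathbb R^{r\times(\ell-1)}$ through an orthonormal basis of $\mathbf 1^\perp$, and apply this fact to each column of $-SH$. We obtain blocks $\Delta_i\in\mathcal H$, zero outside $\mathcal I$, such that

$$S(H+\Delta)=0,\qquad\|\Delta_i\|\le2\sqrt r\,\epsilon/c=\mu h_0.$$

By the definition of $C_\mu$, every $H_i+\Delta_i$ lies in $C(Z_i)$. It is nonzero for $i\in\mathcal I$, because $\mu<1$. Lemma 7 now proves part 2.

Finally, fix a rule for choosing the penalties, and let $\pi_d$ be its recovery probability conditional on $(S,T_0,\ldots,T_{d-1})$. Part 2 gives $\mathbb E\pi_d^\ell\to0$, and hence $\mathbb E\pi_d\to0$. ∎

### C. Proof of Theorem 5

We may take $T=\operatorname{diag}(\sigma)$. Put $u=T\xi/\|T\xi\|$. Let $\tau_r$ attain the infimum in (2). It is positive, since the objective has negative derivative at zero.

*1) Lower Bound:* Given $f$, let $K=\partial f(0)$ and $h(u)=(\max_{v\in K}\langle v,u\rangle)_+$. Monotonicity of the subdifferential gives

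$$\langle\nabla f(z),z\rangle\ge\langle v,z\rangle\qquad(v\in K). \tag{14}$$

Hence $\|\nabla f(T\xi)\|\ge h(u)$.

For each unit vector $u$, the set $K$ lies in the slab $-h(-u)\le\langle v,u\rangle\le h(u)$. Therefore

$$\mathbb E\operatorname{dist}^2(g,K)\ge\tfrac12\mathbb E_{\chi_1}(\chi_1-h(u))_+^2+\tfrac12\mathbb E_{\chi_1}(\chi_1-h(-u))_+^2.$$

Averaging over the symmetric law of $u$ yields

$$J_T(f)\ge\rho r+\mathbb E_u\left[\rho h(u)^2+(1-\rho)\mathbb E_{\chi_1}(\chi_1-h(u))_+^2\right]\ge\varphi_1+(r-1)\rho.$$

To approach this bound, take $f(z)=\max\{\tau_1|z_1|,\,L\|(z_2,\ldots,z_r)\|\}$. For fixed $L$, we have $\mathbb E\|\nabla f(T\xi)\|^2\to\tau_1^2$ as $\sigma_2/\sigma_1\to0$. As $L\to\infty$, the sets $\partial f(0)$ increase to a dense subset of the slab $|v_1|\le\tau_1$. Taking these limits in order gives $J_T(f)\to\varphi_1+(r-1)\rho$.

*2) Upper Bound and Its Equality Case:* The choice $f=\tau_r\|\cdot\|$ gives $J_T(f)=\varphi_r$.

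If the singular values are equal, then $u$ is uniform on the sphere. We can write $g=\chi_ru$ with independent factors, and $\operatorname{dist}(g,K)\ge(\chi_r-h(u))_+$. Together with $\|\nabla f(T\xi)\|\ge h(u)$, this gives $J_T(f)\ge\varphi_r$ for every $f$.

Suppose instead that $\sigma_1>\sigma_r$. Exchanging $\xi_1$ and $\xi_r$ shows that $\mathbb Eu_1^2>\mathbb Eu_r^2$. Thus $M=\mathbb Euu^{\mathrm T}-I/r$ is nonzero and has trace zero. For small $\epsilon>0$, let

$$f(z)=\tau_r\sqrt{z^{\mathrm T}(I-\epsilon M)z}.$$

Then $\mathbb E\|\nabla f(T\xi)\|^2=\tau_r^2(1-\epsilon\|M\|^2)+O(\epsilon^2)$.

The ellipsoid $\partial f(0)$ has radius $\tau_r(1-\frac\epsilon2w^{\mathrm T}Mw)+O(\epsilon^2)$ in the unit direction $w$. Bound the distance from $g$ to it by the distance along the ray through $g$. The function $t\mapsto\mathbb E(\chi_r-t)_+^2$ has a Lipschitz derivative, and $w^{\mathrm T}Mw$ has mean zero on the sphere. It follows that

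$$J_T(f)\le\varphi_r-\epsilon\rho\tau_r^2\|M\|^2+O(\epsilon^2)<\varphi_r.$$

*3) The Constant:* In view of step 1, the first inequality in (7) and the identity (8) follow from the next lemma.

**Lemma 10.** The supremum of $\varphi_r(\rho)/(\varphi_1(\rho)+(r-1)\rho)$ over $r\ge1$ and $\rho\in(0,1)$ equals $\gamma$.

*Proof.* See Appendix C. ∎

### D. Proof of Theorem 6

Again take $T=\operatorname{diag}(\sigma)$. For $a\in[0,1]^r$, let

$$Q(a)=\rho r+\rho\langle\sigma,a\rangle^2+(1-\rho)\sum_j(1-a_j)^2. \tag{15}$$

At $a=b$, the $j$th partial derivative is $2(1-\rho)(\lambda\sigma_j-1+b_j)$. It vanishes if $b_j>0$ and is nonnegative otherwise, so $b$ minimizes $Q$. Also $\rho\langle\sigma,b\rangle^2=(1-\rho)\sum_jb_j(1-b_j)$, which gives $Q(b)=\Lambda_T$.

*1) Lower Bound:* Given $f$ with $J_T(f)<\infty$, put $v=\Pi_{\partial f(0)}g$ and $a_j=\mathbb Eg_jv_j$. The coordinate $v_j$ is nondecreasing and 1-Lipschitz in $g_j$. Gaussian integration by parts therefore gives $a_j\in[0,1]$. By Cauchy–Schwarz,

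$$\mathbb E\|g-v\|^2\ge\sum_j(1-a_j)^2.$$

Use the same $g$ to represent a nonzero block as $z=Tg$. Since $\mathbb E\|z\|^2=1$, inequality (14) gives

$$\left(\mathbb E\|\nabla f(z)\|^2\right)^{1/2}\ge\mathbb E\langle\nabla f(z),z\rangle\ge\mathbb E\langle v,Tg\rangle=\langle\sigma,a\rangle.$$

Hence $J_T(f)\ge Q(a)\ge\Lambda_T$.

*2) Zero Blocks Under $f_*$:* The set $\partial f_*(0)$ contains the product over $B$ of the balls of radius $b_B\sqrt{|B|}$. Since $\operatorname{var}(\chi_k)\le1$, we have $\mathbb E\chi_k\ge\sqrt k-1/\sqrt k$. Consequently,

$$\mathbb E\operatorname{dist}^2(g,\partial f_*(0))\le\sum_B\left(|B|(1-b_B)^2+2\right)\le\sum_j(1-b_j)^2+3p. \tag{16}$$

The last step holds because $(1-b_j)^2$ is monotone in $j$, so its oscillations on the intervals sum to at most one.

*3) Nonzero Blocks Under $f_*$:* The seminorm $\nu$ satisfies $\nu(z)\le\sqrt r\|z\|$. Summing the oscillations of $\sigma_j$ gives

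$$\nu(\sigma)\le\sum_Bb_B|B|\max_{j\in B}\sigma_j\le\langle\sigma,b\rangle+p\sigma_1\le\langle\sigma,b\rangle+2\theta\sqrt r.$$

As a function of $g$, the variable $\nu(Tg)$ is $\sigma_1\sqrt r$-Lipschitz and has mean at most $\nu(\sigma)$. The variable $\|Tg\|$ is $\sigma_1$-Lipschitz, so its variance is at most $\sigma_1^2$ and its mean is at least $1-\sigma_1$. By Gaussian concentration, with probability at least $1-\sigma_1$,

$$\nu(Tg)\le\nu(\sigma)+\theta\sqrt r,\qquad\|Tg\|\ge1-2\theta.$$

If $\theta\le1/4$, these bounds imply $\nu(Tg)/\|Tg\|\le\nu(\sigma)+6\theta\sqrt r<\tau_*$. If $\theta>1/4$, then $\tau_*>\sqrt r$, and $\nu(Tg)<\tau_*\|Tg\|$ holds almost surely.

Thus $\|\nabla f_*(Tg)\|=\tau_*$ with probability at least $1-\sigma_1$. This gradient norm never exceeds $\max\{\tau_*,\sqrt r\}$. As $\theta$ is bounded and $\langle\sigma,b\rangle\le\sqrt r$,

$$\mathbb E\|\nabla f_*(Tg)\|^2\le\tau_*^2+r\sigma_1\le\langle\sigma,b\rangle^2+O(\theta r). \tag{17}$$

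Finally, $\sigma_1\ge r^{-1/2}$ gives $p\le2\theta r$. Substituting (16) and (17) into (5) proves (11). ∎

## IV. APPLICATION TO TWO FAMILIES OF BLOCKS

Define the effective rank $r_e=(\sum_j\sigma_j)^2\le r$. The unconstrained minimizer of (15) is $a_j=1-\rho\sqrt{r_e}\,\sigma_j$. Therefore

$$\Lambda_T\ge\rho r+\rho(1-\rho)r_e,\quad\text{with equality if }\rho\sigma_1\sqrt{r_e}\le1. \tag{18}$$

In this section, $\rho\le1/2$ is fixed, and $r\to\infty$ after $d\to\infty$. We count measurements per nonzero unknown, that is, $n/(\rho rd)$. For equal singular values, Theorems 5 and 6 give $\varphi_r/(\rho r)\to2-\rho$. This is the value to be improved.

### A. Blocks With Bounded Condition Number

**Corollary 11.** If $\sigma_1/\sigma_r\le\kappa$, then

$$\frac{\psi_T}{\rho r}\ge1+(1-\rho)\frac{4\kappa}{(1+\kappa)^2}.$$

For fixed $\kappa$ and $\rho\le1/2$, there are such matrices $T$ for which the norm (10) attains this value as $r\to\infty$.

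*Proof.* We use the usual argument for the Kantorovich inequality. Summing $(\sigma_1-\sigma_j)(\sigma_j-\sigma_r)\ge0$ gives

$$(\sigma_1+\sigma_r)\sqrt{r_e}\ge1+r\sigma_1\sigma_r\ge2\sqrt{r\sigma_1\sigma_r}.$$

Thus $r_e/r\ge4\kappa/(1+\kappa)^2$, and (11) and (18) give the lower bound.

For attainment, let $\lfloor r/(1+\kappa)\rfloor$ singular values equal $\kappa$ times the common value of the others. Then $r_e/r\to4\kappa/(1+\kappa)^2$, $\sigma_1\to0$, and $\sigma_1\sqrt{r_e}\to2\kappa/(1+\kappa)<2$. Apply (11) and (18) again. ∎

For example, at $\rho=0.1$, condition number $9$ lowers the limiting cost from $1.9$ to $1.324$ measurements per nonzero unknown.

### B. Random Redundant Blocks

The experiments in [1] draw $T$ as a Gaussian matrix with normalized columns. Let $r/m\to t\in(0,1]$. The column norms concentrate uniformly, so normalization changes the singular values only by a common scale and factors $1+o(1)$. The Marchenko–Pastur law and the convergence of the largest singular value [17] give, in probability,

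$$\sqrt{r_e/r}\to c_t:=\int_{t_-}^{t_+}\frac{\sqrt{(t_+-s)(s-t_-)}}{2\pi t\sqrt s}\,ds,\qquad\sigma_1\sqrt{r_e}\to(1+\sqrt t)\,c_t<2,$$

where $t_\pm=(1\pm\sqrt t)^2$. By (11), (18), and bounded convergence,

$$\Psi/(\rho r)\to1+(1-\rho)c_t^2.$$

For $m=r$, $c_1^2=64/(9\pi^2)\approx0.72$. For the ratio $m=2r$ used in [1], $c_{1/2}^2\approx0.87$. Theorem 5 also gives a strict improvement at the finite values $r=2$, $m=4$ of those experiments.

### C. Discussions

Separability cannot simply be dropped from Theorem 4. Let $X$ be any compact set on which $S$ is injective. Let $F$ be the convex envelope of the function equal to $\|Sz\|^2$ on $X$ and to $+\infty$ elsewhere. Strict convexity of the squared norm shows that every $z\in X$ uniquely minimizes $F$ on $z+\operatorname{null}(S)$. A nonseparable, matrix-dependent penalty can thus encode an exhaustive search.

Our lower bounds do not apply to nonconvex methods such as [10], or to penalties that are recomputed from each observation. The results concern real, noiseless measurements and isotropic Gaussian coefficients. The FAR matrix of [1] is complex and has dependent blocks, so it is not covered.

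## V. CONCLUSION

For the real Gaussian model of redundant blocks, we determined the best phase transition of block-separable convex programs, including those adapted to the whole matrix. The curve of [1] is optimal exactly when $T$ almost surely has equal singular values. In every other case, a different penalty needs strictly fewer measurements. The improvement factor is at most $1/(1-\Omega)$, and ill-conditioned blocks of large rank approach this factor on very sparse signals.

## APPENDIX A: PROOF OF LEMMA 8

Condition on $T$. Almost surely, the columns $z^a$ of $Z$ affinely span $\mathbb R^r$ for all large $\ell$. The linear span of the matrices $D-I$ contains $ww'^{\mathrm T}$ whenever $w,w'\perp\mathbf 1$, as one sees by perturbing $D=\mathbf 1\mathbf 1^{\mathrm T}/\ell$. Since $Zw$ ranges over $\mathbb R^r$, the cone $C(Z)$ spans $\mathcal H$. It therefore has nonempty interior there.

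For the second claim we take weak limits of cyclically monotone sets, a device from optimal transport [16]. Let $V=U-\Pi_{C(Z)}U$. By Moreau's decomposition, $V$ lies in the polar of $C(Z)$, and $\|V\|\le\|U\|$. Polarity says that the column pairs $(z^a,v^a)$ form a cyclically monotone set.

Almost surely, $\|U\|^2/\ell\to r$, and the empirical law of $(z^a,u^a)$ converges to the law of $(Tx_0,g)$. Fix such an outcome. The empirical laws of $(z^a,u^a,v^a)$ are then tight. Choose a subsequence that realizes the lower limit in the lemma and along which they converge weakly to the law of a triple $(z,g,v)$.

Every point in the support of $(z,v)$ is a limit of empirical support points. Hence this support is cyclically monotone. By Proposition 2, $v\in\partial f(z)$ almost surely for some proper convex $f$. The domain of $f$ is convex, and it is dense because $z$ has full support. So $f$ is finite everywhere. By lower semicontinuity under weak convergence,

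$$\liminf_\ell\frac{\|U-V\|^2}{\ell}\ge\mathbb E\|g-v\|^2\ge J_T(f)\ge\psi_T.\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 9

We use the Gaussian conditioning method of Bolthausen [14], which also underlies the analysis of approximate message passing [15]. Put $k=\ell-1$, and identify $\mathcal H$ with $\mathbb R^{r\times k}$. Since $\eta(Z,U)$ depends only on the component of $U$ in $\mathcal H$, we take $U\in\mathbb R^{r\times k}$. Limits in $d$ are in probability.

*Step 1. A scalar recursion.* Let $U,U'$ be standard Gaussian with entrywise correlation $q\in[0,1]$, independent of $Z$. The columns of $Z$ are exchangeable, and $C_\mu(ZP)=C_\mu(Z)P$ for every permutation matrix $P$. An operator on $\mathbf 1^\perp$ that commutes with all permutations is scalar. Since also $\langle U,\eta\rangle=\|\eta\|^2$, we obtain

$$\mathbb E\,U^{\mathrm T}\eta(Z,U)=\beta I_k,\qquad\mathbb E\,\eta(Z,U)^{\mathrm T}\eta(Z,U')=\beta\zeta(q)I_k \tag{19}$$

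for a function $\zeta$ with $\zeta(1)=1$.

The Hermite expansion in $U$ gives $\zeta(q)=\sum_{j\ge0}\zeta_jq^j$ with $\zeta_j\ge0$. The first identity in (19) implies $\zeta_1>0$. By (13), $\mathbb E_U\eta(Z,U)\ne0$ whenever $C_\mu(Z)\ne\{0\}$, so $\zeta_0>0$.

The Jacobian $\nabla\eta$ of a convex projection is almost everywhere symmetric, with eigenvalues in $[0,1]$. Gaussian integration by parts gives

$$k\beta\sum_jj\zeta_j=\mathbb E\|\nabla\eta\|^2\le\mathbb E\operatorname{tr}\nabla\eta=\mathbb E\langle U,\eta\rangle=k\beta.$$

For $q<1$, it follows that $1-\zeta(q)\le(1-q)\sum_jj\zeta_j\le1-q$. Equality throughout would force $\zeta_1=1$, contrary to $\zeta_0>0$. Thus $q<\zeta(q)<1$ on $[0,1)$. The sequence $q_0=0$, $q_{t+1}=\zeta(q_t)$ therefore increases strictly to $1$.

Consider the matrix indexed by $s,t\ge1$ with diagonal entries $1$ and off-diagonal entries $q_{\min(s,t)}$. Its finite sections are positive definite, being the sum of the positive semidefinite kernel $q_{\min(s,t)}$ and a positive diagonal. Let $a_t=(a_{t1},\ldots,a_{tt},0,\ldots)$ be the rows of its Cholesky factor, and put $a_0=0$.

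*Step 2. The iterates.* Let $\Gamma^0,\Gamma^1,\ldots\in\mathbb R^{rd\times k}$ be independent standard Gaussian matrices, independent of the $Z_i$. Step 3 couples them with $S$. Define

$$U^0=\Gamma^0,\qquad U^t=\sum_{j=1}^ta_{tj}\Gamma^j\ \ (t\ge1),\qquad H_i^{t+1}=\eta(Z_i,U_i^t).$$

For each $t\ge1$, the pairs $(Z_i,H_i^t)$ have exactly the law required by the lemma. For $0\le s<t$, the entrywise correlation of $U^s$ and $U^t$ is $q_s$. By (19) and the law of large numbers, for $s,t,j\ge1$,

$$\frac{(H^s)^{\mathrm T}H^t}{d}\to\beta\langle a_s,a_t\rangle I_k,\qquad\frac{(\Gamma^j)^{\mathrm T}H^t}{d}\to\beta a_{t-1,j}I_k. \tag{20}$$

Apply Gram–Schmidt to the columns of $H^1,H^2,\ldots$, completing by a fixed rule in degenerate cases. This gives mutually orthogonal frames $E^1,E^2,\ldots$, each with $k$ orthonormal columns. The frame $E^j$ depends only on the $Z_i$ and $\Gamma^0,\ldots,\Gamma^{j-1}$. Continuity of the Cholesky factorization and (20) give

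$$(E^j)^{\mathrm T}H^t/\sqrt d\to\sqrt\beta\,a_{tj}I_k. \tag{21}$$

*Step 3. The coupling.* Since $\beta>\alpha$, for large $d$ we can append independent rows to $S$ and obtain a standard Gaussian matrix $G$ with $\lceil\beta d\rceil$ rows. Draw $\Gamma^0$ independently. For $j=1,\ldots,t$, define recursively

$$\Xi^j=R_{j-1}GE^j,\qquad W^j=\Xi^j\big((\Xi^j)^{\mathrm T}\Xi^j\big)^{-1/2},\qquad\Gamma^j=-P_jG^{\mathrm T}W^j+(I-P_j)\tilde\Gamma^j.$$

Here $P_j$ projects onto the orthogonal complement of the columns of $E^1,\ldots,E^j$, and $R_j$ does the same for $W^1,\ldots,W^j$. Both $P_0$ and $R_0$ are identities. Each $\tilde\Gamma^j$ is a fresh standard Gaussian matrix.

Let $\mathcal F_j$ be generated by the $Z_i$, by $\Gamma^0$, and by $GE^s$, $G^{\mathrm T}W^s$, $\tilde\Gamma^s$ for $s\le j$. We claim that, given $\mathcal F_j$, the matrix $R_jGP_j$ is standard Gaussian between the ranges of $P_j$ and $R_j$. This holds for $j=0$.

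Assume it for $j-1$ and condition on $\mathcal F_{j-1}$, which determines $E^j$. Then $\Xi^j$ and $R_{j-1}GP_j$ are independent and standard Gaussian on their subspaces. Given also $\Xi^j$, the latter matrix splits into the independent standard Gaussian parts $(W^j)^{\mathrm T}GP_j$ and $R_jGP_j$. This proves the claim. It also shows that $\Gamma^j$ is standard Gaussian and independent of $\mathcal F_{j-1}$, as Step 2 requires.

*Step 4. The residual.* The columns of $GE^s$ lie in the span of $W^1,\ldots,W^s$. Hence $(W^j)^{\mathrm T}GE^s=0$ for $s<j$. Also,

$$(W^j)^{\mathrm T}GE^j=\big((\Xi^j)^{\mathrm T}\Xi^j\big)^{1/2}=\sqrt{\beta d}\,(I_k+o(1)).$$

Since $\mathbb E\|(I-P_j)\tilde\Gamma^j\|^2=jk^2$, we get

$$G^{\mathrm T}W^j=\sqrt{\beta d}\,E^j-\Gamma^j+o(\sqrt d)$$

in Frobenius norm. With (20) and (21), this yields

$$(W^j)^{\mathrm T}GH^t/d\to\beta(a_{tj}-a_{t-1,j})I_k.$$

The columns of $GH^t$ lie in the span of $W^1,\ldots,W^t$. Thus, for $t\ge2$,

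$$\frac{\|SH^t\|^2}{d^2}\le\frac{\|GH^t\|^2}{d^2}\to k\beta^2\|a_t-a_{t-1}\|^2=2k\beta^2(1-q_{t-1}).$$

Choose a fixed $t$ for which the limit is below $\epsilon^2$, and take $H=H^t$. ∎

## APPENDIX C: PROOF OF LEMMA 10

Let $\mathcal R(v)=v-1-\log v$. Since $\log\Omega=-\Omega$, the inequality $\log(\Omega v)\le\Omega v-1$ gives

$$\mathcal R(v)\ge(1-\Omega)v-\Omega. \tag{22}$$

*Upper bound.* Put $X=(1-\Omega)\chi_r^2-\Omega r$. For $w>0$, let $v=\gamma(w/r+\Omega)$. By Stirling's bound $\Gamma(a)\ge\sqrt{2\pi/a}\,(a/e)^a$ and (22), the density of $X$ at $w$ is at most

$$\frac{\gamma e^{-r\mathcal R(v)/2}}{v\sqrt{4\pi r}}\le\frac{\sqrt{w/r}}{\sqrt2\,(w/r+\Omega)}\cdot\frac{e^{-w/2}}{\sqrt{2\pi w}}\le\frac1{\sqrt{8\Omega}}\cdot\frac{e^{-w/2}}{\sqrt{2\pi w}}.$$

The last fraction is the density of $\chi_1^2$, and $8\Omega>1$. Hence $\chi_1^2$ stochastically dominates $X$. We can couple the variables so that $\chi_r^2\le\gamma(\chi_1^2+\Omega r)$.

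Choose $\tau^2=\gamma(\tau_1^2+\Omega r)$ in (2). Because $1+\gamma\Omega=\gamma$, we have $r+\tau^2=\gamma(r+\tau_1^2)$. The map $t\mapsto\sqrt{t^2+\Omega r}$ is increasing and 1-Lipschitz on $[0,\infty)$, so $(\chi_r-\tau)_+^2\le\gamma(\chi_1-\tau_1)_+^2$. Therefore

$$\varphi_r\le\gamma\left[\rho(r+\tau_1^2)+(1-\rho)\mathbb E(\chi_1-\tau_1)_+^2\right]=\gamma\left[\varphi_1+(r-1)\rho\right].$$

*Sharpness.* Let $r\to\infty$ with $\rho=\exp(-r\mathcal R(1/\Omega)/2)$. Use $\tau^2=r\mathcal R(1/\Omega)$ in the definition of $\varphi_1$, together with $\mathbb E(\chi_1-\tau)_+^2\le e^{-\tau^2/2}$. This gives

$$\varphi_1+(r-1)\rho\le\rho\left[r(1/\Omega-\Omega)+1\right].$$

To bound $\varphi_r$ from below, fix $1<v<v'<1/\Omega$. If $\tau^2\ge vr$, the objective in (2) is at least $\rho r(1+v)$. If $\tau^2<vr$, then for large $r$, Cramér's theorem gives

$$\mathbb E(\chi_r-\tau)_+^2\ge\mathbb P\{\chi_r^2\ge v'r\}=e^{-r\mathcal R(v')/2+o(r)},$$

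which is exponentially larger than $\rho r$. Hence $\varphi_r\ge\rho r(1+v)$ for large $r$. Letting $v\uparrow1/\Omega$ yields

$$\liminf_{r\to\infty}\frac{\varphi_r}{\varphi_1+(r-1)\rho}\ge\frac{1+1/\Omega}{1/\Omega-\Omega}=\frac1{1-\Omega}.\qquad∎$$
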